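# On the Minimum Number of Subsequences of Nonbinary Strings with a Given Rank Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among $q$-ary strings of length $n$ with $r$ runs, a binary string has the smallest deletion ball, so no lower bound in terms of runs can benefit from a larger alphabet. We ask how small the ball can be when the histogram of move-to-front ranks is prescribed. For binary strings this amounts to prescribing $n$ and $r$. For every histogram and every number $t$ of deletions, we determine the minimum within a factor $(n+1)^{q+1}$, and show that the string with sorted ranks is optimal within this factor. For fixed $q$ and $\varepsilon>0$, and $\varepsilon n\le t\le r/4$, the factor can be replaced by a constant. In that range we also show that the ball of any string exceeds the minimum by a factor exponential in the number of runs of its rank sequence. For fixed $q$ and $t/n\to\delta\in(0,1)$, our lower bound is exponentially larger than the best bound in terms of runs whenever a positive fraction of the ranks are at least $2$.

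## I. Introduction

Let $\Sigma_q=\{0,\dots,q-1\}$ with $q\ge2$. For $X=x_1\dots x_n\in\Sigma_q^n$ and $0\le t\le n$, the *deletion ball* $D_t(X)$ consists of the distinct subsequences of $X$ of length $n-t$. Estimates of its size are needed in sphere-packing arguments and in sequence reconstruction. They are usually expressed through the number $r=r(X)$ of *runs*, that is, of maximal constant substrings.

Levenshtein [2] obtained
$$\binom{r-t+1}{t}\le |D_t(X)|\le\binom{r+t-1}{t}.$$
Calabi and Hartnett [3] found that cyclic strings have the largest balls. Hirschberg and Regnier [4] raised the lower bound to $\sum_{i=0}^t\binom{r-t}{i}$, and Mercier, Khabbazian and Bhargava [5] gave exact formulas for $t\le5$. Liron and Langberg [6] proved that every binary string satisfies
$$|D_t(X)|\ge |D_t(A_{r,n})|, \tag{1}$$
where the *unbalanced string* $A_{r,n}$ is binary and has $r-1$ runs of length one followed by a run of length $n-r+1$. Recently, Li, Wang and Fu [1] showed that, for fixed run lengths, alternating two symbols minimizes the ball and cycling through all $q$ symbols maximizes it. They deduced (1) for all $q$, and also proved an upper bound that is tight when $r\mid n$.

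The bound (1) cannot be improved in terms of $n$ and $r$. Yet it never exceeds $2^{n-t}$, while a $q$-ary ball may contain $q^{n-t}$ strings. The number of runs records how often the symbol changes, but not how many symbols take part in the changes. The following statistic records both.

The *rank* $m_i$ of position $i$ is the number of distinct symbols strictly between $x_i$ and the previous occurrence of the same symbol. At a first occurrence we put $m_i=\infty$. These are the ranks of move-to-front coding [7], [8], also known as stack distances [9]. The *profile* of $X$ is
$$P=(k;n_0,\dots,n_{q-1}),$$
where $k$ is the number of distinct symbols and $n_a$ is the number of positions of rank $a$. For example, $0102110$ has ranks $\infty,\infty,1,\infty,2,0,2$ and profile $(3;1,1,2)$.

We always have $r=n-n_0$, and the profile of a binary string is determined by $n$ and $r$. Hence a nonbinary counterpart of the problem solved by (1) is to find
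$$M_t(P)=\min\{|D_t(X)| : X\text{ has profile }P\}.$$
To our knowledge, this quantity has not been studied.

### A. Our main contributions

For $w>0$ and an integer $a\ge0$, let $\rho$ be the positive solution of
$$w\,(\rho^{-1}+\rho^{-2}+\dots+\rho^{-(a+1)})=1, \tag{2}$$
and put $\lambda_a(w)=\max\{1,\rho\}$ and $\lambda_\infty(w)=1+w$. Define
$$\Phi_P(w)=(1+w)^k\prod_{a=0}^{q-1}\lambda_a(w)^{n_a},\qquad L_t(P)=\inf_{w>0}\frac{\Phi_P(w)}{w^{\,n-t}} .$$

Our basic inequality (Theorem 9) says that the generating polynomial of the subsequences of $X$ is at least $\Phi_P(w)$ for every $w>0$. At $w=1$, it says that positions of rank $0,1,2,3,\dots,\infty$ contribute factors of at least $1,\ 1.618,\ 1.839,\ 1.927,\dots,2$ to the total number of subsequences, in whatever order they appear. We deduce (Theorem 13) that, for all $P$ and $t$,
$$\frac{L_t(P)}{n+1}\le M_t(P)\le |D_t(T_P)|\le (n+1)^qL_t(P),$$
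where the *staircase string* $T_P$ has its ranks in nonincreasing order.

For fixed $q$ and $t/n\to\delta\in(0,1)$, this gives the exact exponential growth rate of $M_t(P)$. Theorem 15 characterizes the strings that attain this rate, and shows that it exceeds the rate of (1) whenever a positive fraction of the ranks are at least $2$.

For $\varepsilon n\le t\le r/4$ we obtain a finer estimate (Corollary 17). If the rank sequence of $X$ has $s$ runs, then
$$c\,e^{cs}\,\frac{L_t(P)}{\sqrt n}\le |D_t(X)|\le C\,e^{Cs}\,\frac{L_t(P)}{\sqrt n},$$
where $c,C>0$ depend only on $q$ and $\varepsilon$. In this range $T_P$ is therefore optimal up to a constant factor. Some loss is unavoidable: for a certain ternary profile, no string is optimal for all $t$ (Example 1). We also give an application to deletion-correcting codes.

### B. Organization of this Paper

Section II collects notation and known tools. Section III studies operations on rank sequences and proves the lower bound. Section IV treats staircase strings. Section V contains the asymptotic results and the comparison with (1), and Section VI lists the remaining questions.

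## II. Definitions and Preliminaries

Logarithms are natural and $w$ is a positive real number. For a string $X$ of length $n$, let
$$G_X=G_X(w)=\sum_{\ell=0}^nN_\ell\,w^\ell,\qquad N_\ell=|D_{n-\ell}(X)|.$$
Reversing $X$ or renaming its symbols does not change $G_X$, and passing to a substring cannot increase any coefficient.

For a symbol $\alpha$, let $U^{<\alpha}$ be the part of $U$ before the last $\alpha$, and let $V^{>\alpha}$ be the part of $V$ after the first $\alpha$. If $\alpha$ does not occur, the corresponding polynomial is taken to be $0$. Formulas (3) and (5) below are standard; see [4], [12].

**Lemma 1.** *For all strings $U,V$,*
$$G_U=1+w\sum_\alpha G_{U^{<\alpha}}, \tag{3}$$
$$G_{UV}=G_UG_V-w\sum_\alpha G_{U^{<\alpha}}\,G_{V^{>\alpha}}. \tag{4}$$
*In particular, $G_{UV}\le G_UG_V$ and*
$$G_{U\alpha}=(1+w)G_U-w\,G_{U^{<\alpha}}. \tag{5}$$

*Proof.* For (3), sort the nonempty subsequences by their last symbol.

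For (4), call a factorization $Y=Y'Y''$ valid if $Y'$ is a subsequence of $U$ and $Y''$ is a subsequence of $V$. The valid cut points of $Y$ form an interval, which is nonempty exactly when $Y$ is a subsequence of $UV$. The product $G_UG_V$ counts strings with a marked valid cut point. The subtracted sum counts strings with two marked consecutive valid cut points, $\alpha$ being the symbol between them. A nonempty interval has one more point than it has consecutive pairs. ∎

The next result is due to Chase [10]; Vatter [11] has given a short proof.

**Lemma 2** (Log-Concavity [10]). *For every string, $N_\ell^2\ge N_{\ell-1}N_{\ell+1}$ for $0<\ell<n$.*

The ratios $N_{\ell-1}/N_\ell$ are thus nondecreasing. Hence for each $\ell$ there is a $\hat w>0$ at which $N_\ell\hat w^\ell$ is a largest term of $G_X(\hat w)$, and then
$$N_\ell\ge \frac{G_X(\hat w)}{(n+1)\,\hat w^{\ell}} . \tag{6}$$

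Call a rank $a$ *active* at $w$ if $(a+1)w>1$, and *inactive* otherwise. The rank $\infty$ is always active, and the least active rank is $b=\lfloor 1/w\rfloor$. Call $w$ *regular* if $1/w$ is not an integer. Near a regular point, $b$ is constant.

**Lemma 3.** *Let $a$ be finite.*

1. *We have $\lambda_a>1$ if and only if $a$ is active. Moreover $\lambda_a\le\lambda_{a+1}<\lambda_\infty$, the first inequality being strict if $a+1$ is active, and*
$$1+w-\lambda_a=w\lambda_a^{-(a+1)}. \tag{7}$$
2. *We have $\log\lambda_a(e^\theta)=\max\{0,\sigma_a(\theta)\}$, where $\sigma_a$ is smooth, $\sigma_0(\theta)=\theta$, and $\sigma_a''>0$ for $a\ge1$.*

*Proof.* The solution of (2) increases strictly with $a$, and exceeds $1$ exactly when $(a+1)w>1$. Identity (7) is trivial if $\lambda_a=1$, and otherwise follows on multiplying (2) by $\rho$. It implies $\lambda_a<1+w$.

For part 2, consider $\sigma\mapsto-\log\sum_{j=1}^{a+1}e^{-j\sigma}$. Its first derivative is the mean, and its second derivative is minus the variance, of the distribution on $\{1,\dots,a+1\}$ proportional to $e^{-j\sigma}$. Take $\sigma_a$ to be its inverse function. ∎

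**Definition 4.** A *rank word* is a finite sequence $\mu$ over $\{0,1,\dots\}\cup\{\infty\}$. To decode it, start with an infinite list of distinct symbols in positions $0,1,2,\dots$. A finite entry $a$ outputs the symbol in position $a$ and moves it to the front. An entry $\infty$ outputs a symbol not in the list and inserts it at the front. We write $G[\mu]$ for the polynomial of the output string.

The symbols output so far always form an initial segment of the list, most recent first. Hence the rank sequence of $X$ decodes to $X$, up to renaming. A symbol moves back by at most one place in each step, which gives the following fact.

**(F)** If the symbol now in position $j$ is next output at the $i$-th following step, by an entry $m$, then $i\ge m+1-j$.

Suppose that $\mu$ outputs $U$ and leaves the list $\alpha_0,\alpha_1,\dots$. The *state* of $\mu$ is given by
$$u_{-1}=G_U,\qquad u_j=G_{U^{<\alpha_j}}\quad(j\ge0).$$
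The nonzero $u_j$ belong to strictly shorter and shorter prefixes of $U$, so $u_{-1}\ge u_0\ge u_1\ge\cdots$ coefficientwise. By (3), $u_{-1}=1+w\sum_{j\ge0}u_j$. Appending an entry $a$ gives the new state
$$u_j'=u_{j-1}\quad(0\le j\le a),\qquad u_j'=u_j\quad(j>a). \tag{8}$$

## III. Rank operations and our lower bound

As in [6] and [1], we compare strings through operations with a controlled effect on the subsequences. Our operations act on rank words, so one operation may rename many later symbols.

***1) Lowering Operation:*** This replaces an entry by a smaller one.

**Lemma 5** (Lowering Does Not Increase the Number of Subsequences). *If $\mu,\mu'$ have the same length and $\mu_i\le\mu_i'$ for all $i$, then $G[\mu]\le G[\mu']$ coefficientwise.*

*Proof.* The new state in (8) is coefficientwise nondecreasing in the old state. It is also nondecreasing in $a$, because $u_{j-1}\ge u_j$. Apply induction on the length. ∎

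*Remark 1.* Let the initial list begin with the symbols of $\Sigma_q$, with $x_1$ not in front. Then $X$ is the output of a word over $\{0,\dots,q-1\}$ whose nonzero entries mark the beginnings of runs. Replacing all nonzero entries by $1$ is the reduction operation of [1], and replacing them by $q-1$ is its cyclic operation. Thus Lemma 5 contains both comparisons.

***2) Removal Operation:*** This deletes an entry $a$ for which $\lambda_a$ is smallest. We first treat removal of a symbol at an end of the string.

**Lemma 6.** *Let $a$ be finite, and suppose that equal symbols of a nonempty string $W$ are at distance at least $a+1$. Then deleting the first or the last symbol of $W$ divides $G_W$ by at least $\lambda_a$.*

*Proof.* Let $g_i$ be the polynomial of the prefix of length $i$. We prove $g_i\ge\lambda_ag_{i-1}$ by induction on $i$. If the $i$-th symbol is new, then $g_i=(1+w)g_{i-1}$. Otherwise it last occurred at some $p\le i-a-1$, so $g_{p-1}\le\lambda_a^{-(a+1)}g_{i-1}$ by induction. Now (5) and (7) give the claim. For the first symbol, reverse $W$. ∎

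The central step is that the same factor is valid in the interior of a rank word.

**Lemma 7** (Removal Divides the Polynomial by at Least $\lambda_a$). *Let $a$ be finite, and let $\mu,\nu$ be rank words all of whose entries $m$ satisfy $\lambda_m\ge\lambda_a$. Then*
$$G[\mu\,a\,\nu]\ge\lambda_a\,G[\mu\nu].$$

*Proof.* Write $\lambda=\lambda_a$. Let $UV$ be the output of $\mu\nu$, where $U$ is the output of $\mu$. Let $(\alpha_j)$ and $(u_j)$ be the list and the state after $\mu$, and put
$$v=G_V,\qquad v_j=G_{V^{>\alpha_j}}.$$
These quantities depend only on $\nu$ and $j$, since decoding $\nu$ from another list merely renames symbols. Therefore (4), (5) and (8) give
$$G[\mu\nu]=u_{-1}v-w\sum_{j\ge0}u_jv_j,$$
$$G[\mu a\nu]=\big((1+w)u_{-1}-wu_a\big)v-w\sum_{j=0}^{a}u_{j-1}v_j-w\sum_{j>a}u_jv_j .$$
By (7) and telescoping,
$$(1+w-\lambda)u_{-1}-wu_a=w\sum_{j=0}^a\lambda^{-(a+1-j)}(u_{j-1}-\lambda u_j).$$
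Combining the three formulas yields
$$G[\mu a\nu]-\lambda G[\mu\nu]=w\sum_{j=0}^a\big(u_{j-1}-\lambda u_j\big)\big(\lambda^{-(a+1-j)}v-v_j\big)+w(\lambda-1)\sum_{j>a}u_jv_j. \tag{9}$$

We show that every factor on the right is nonnegative. If $a$ is inactive, then $\lambda=1$, and this follows from $u_{j-1}\ge u_j$ and $v\ge v_j$.

If $a$ is active, all entries of $\mu\nu$ are at least $a$ by Lemma 3. By (F), Lemma 6 then applies to every nonempty substring of $UV$. This gives $u_{j-1}\ge\lambda u_j$. Also by (F), if $j\le a$ and $\alpha_j$ occurs in $V$, then $V^{>\alpha_j}$ omits at least $a+1-j$ initial symbols of $V$. Hence $v_j\le\lambda^{-(a+1-j)}v$. ∎

**Lemma 8** (Strict Removal Gains a Constant Factor). *In Lemma 7, assume also that $\mu$ is nonempty, and that $\lambda_m>\lambda_a$ for the last entry $m$ of $\mu$ and for every entry $m$ of $\nu$. Then*
$$G[\mu a\nu]\ge(1+\kappa_a)\,\lambda_a\,G[\mu\nu],$$
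*where $\kappa_a>0$ depends only on $a$ and $w$, and is continuous at regular $w$.*

*Proof.* Keep the notation above. Write $U=U'\alpha_0$, so that $u_0=G_{U'}$, and put $y=G_{(U')^{<\alpha_0}}$. By (5) and (7), the term $j=0$ of (9) equals
$$w^2\big(\lambda^{-(a+1)}u_0-y\big)\big(\lambda^{-(a+1)}v-v_0\big).$$
Put $\tau=\lambda^{-(a+2)}$ if $a$ is active, and $\tau=1/((b+1)w)$ otherwise. In both cases $\tau<\lambda^{-(a+1)}$. We claim that $y\le\tau u_0$ and $v_0\le\tau v$.

- If $a$ is active, the entries named in the hypothesis are at least $a+1$. The claim follows from (F) and Lemma 6.
- If $a$ is inactive, those entries are at least $b$. If $y\ne0$, at least $b$ distinct symbols follow the last $\alpha_0$ in $U'$, so (3) gives $u_0\ge(b+1)wy$. If $v_0\neq0$, at least $b$ distinct symbols precede the first $\alpha_0$ in $V$, so the mirror image of (3) gives $v\ge(b+1)wv_0$.

With $\beta=w(\lambda^{-(a+1)}-\tau)$, the right side of (9) is therefore at least $\beta^2u_0v$. Since $G[\mu\nu]\le(1+w)u_0v$ and $\lambda\le1+w$, we may take $\kappa_a=\beta^2/(1+w)^2$. ∎

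Let $s_w(X)$ be the number of runs of the sequence $\lambda_{m_1}(w),\dots,\lambda_{m_n}(w)$. Equivalently, it is the number of runs of the rank sequence after all inactive ranks are identified. For $w>1$ no rank is inactive.

**Theorem 9** (Product inequality). *For every $w>0$ there is $\kappa=\kappa(q,w)>0$, continuous at regular $w$, such that every nonempty $q$-ary string $X$ with profile $P$ satisfies*
$$G_X(w)\ge e^{\kappa\,(s_w(X)-1)}\,\Phi_P(w)\ge\Phi_P(w).$$

*Proof.* Start from the rank sequence of $X$. As long as a finite entry remains, remove the rightmost entry $a$ for which $\lambda_a$ is smallest. This entry has a left neighbour, because $m_1=\infty$. The process ends with $k$ entries $\infty$, whose polynomial is $(1+w)^k$. Lemma 7 applies at every step, which gives $G_X\ge\Phi_P$.

If the left neighbour has the same value of $\lambda$, the step preserves the number of runs of the $\lambda$-sequence. Otherwise Lemma 8 applies, and the number of runs drops by at most two. One run remains at the end, so Lemma 8 applies at least $(s_w(X)-1)/2$ times. Take $\kappa=\frac12\min_{a<q}\log(1+\kappa_a)$. ∎

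**Theorem 10** (Lower bound). *If $X\in\Sigma_q^n$ has profile $P$ and $0\le t\le n$, then*
$$|D_t(X)|\ge \frac{L_t(P)}{n+1}.$$

*Proof.* Use (6) with $\ell=n-t$, and then Theorem 9 at $\hat w$. ∎

## IV. Staircase strings

We now show that Theorem 10 is nearly attained for every profile. Note that $n_a=0$ for $a\ge k$.

**Definition 11.** The *staircase string* $T_P$ is the output of the rank word consisting of $k$ entries $\infty$, then $n_{k-1}$ entries $k-1$, then $n_{k-2}$ entries $k-2$, and so on down to $n_0$ entries $0$. Its symbols are named $0,\dots,k-1$ in order of appearance.

Thus $T_P$ cycles through $k$ symbols, then through $k-1$ of them, and so on. It has profile $P$, and for $k=2$ it equals $A_{r,n}$.

**Lemma 12.** *Let $X\in\Sigma_q^n$ have profile $P$. Cut $X$ into substrings on each of which $\lambda_{m_i}(w)$ is constant. Then*
$$G_X(w)\le\Phi_P(w)\prod_W(|W|+1),$$
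*where $W$ ranges over the pieces with finite ranks. If $w$ is regular, then also*
$$G_X(w)\le e^{Ks_w(X)}\,\Phi_P(w),$$
*where $K=K(q,w)$ is continuous at regular $w$.*

*Proof.* By Lemma 1, $G_X$ is at most the product of the polynomials of the pieces. Let $W$ be a piece of length $N$.

- If its ranks are $\infty$, then $G_W=(1+w)^N$.
- If its ranks are inactive, it uses only the first $b$ symbols of the current list. Hence $G_W\le\sum_{i=0}^N(bw)^i$, where $bw\le1$.
- If its ranks equal a finite active $a$, it cycles through $a+1$ distinct symbols. Let $g_i$ be the polynomial of its prefix of length $i$, with $g_i=0$ for $i<0$, and put $\Delta_i=g_i-g_{i-1}$. Then $\Delta_0=1$, and (5) gives $\Delta_i=w(\Delta_{i-1}+\dots+\Delta_{i-a-1})$ for $i\ge1$. By (2) and induction, $\Delta_i\le\lambda_a^i$. Hence $G_W\le\lambda_a^N\sum_{i=0}^N\lambda_a^{-i}$.

Each geometric sum is at most $N+1$, which proves the first bound. For regular $w$, the ratios $bw$ and $1/\lambda_a$ appearing here are less than $1$, so the sums are bounded by convergent series. Cutting $X$ into $s_w(X)$ pieces gives the second bound. ∎

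**Theorem 13.** *For every profile $P$ of length $n$ and every $0\le t\le n$,*
$$\frac{L_t(P)}{n+1}\le M_t(P)\le|D_t(T_P)|\le L_t(P)\prod_{a=0}^{q-1}(n_a+1).$$

*Proof.* The first inequality is Theorem 10. For the last, use $|D_t(T_P)|\le w^{-(n-t)}G_{T_P}(w)$, apply Lemma 12 to the maximal pieces of constant rank, and take the infimum over $w$. ∎

In the binary case, (1) says that $T_P$ is an exact minimizer for all $t$. With three symbols such a string need not exist.

**Example 1.** Let $P=(3;2,3,0)$, so that $n=8$ and $T_P=01212111$. By (5), $T_P$ has $72$ subsequences in total, while $01011121$ has the same profile and only $71$.

Suppose that $X$ attains $M_t(P)$ for all $t$. Then $X$ has at most $71$ subsequences, and at most six of length two, since $T_P$ has six. Up to renaming, the symbols of its runs form one of
$$012121,\qquad 010202,\qquad 010121,\qquad 010102 .$$
The middle two already have seven subsequences of length two. The other two have six, and gain a seventh if the symbol that occurs once is repeated. So, up to reversal and renaming, $X=0Y$, where $Y\in\{1,2\}^7$ has five runs. By (1) and (5), $G_X(1)\ge2G_{A_{5,7}}(1)=72$, a contradiction.

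## V. Asymptotic analysis

Fix $q$. In Lemma 14 and Theorems 15 and 16, we consider a sequence of strings $X\in\Sigma_q^n$, with profiles $P$ and radii $t$, such that
$$n\to\infty,\qquad n_a/n\to\pi_a,\qquad t/n\to\delta\in(0,1).$$
Put $\ell=n-t$ and
$$f(\theta)=\log G_X(e^\theta)-\ell\theta,\qquad \psi_n(\theta)=\log\Phi_P(e^\theta)-\ell\theta,$$
$$\Psi(\theta)=\sum_{a<q}\pi_a\log\lambda_a(e^\theta)-(1-\delta)\theta,\qquad E(\pi,\delta)=\inf_\theta\Psi(\theta).$$
Then $f\ge\psi_n$ by Theorem 9, and $\inf\psi_n=\log L_t(P)$.

### A. The exponent and the strings that attain it

**Lemma 14.** *The function $\Psi$ has a unique minimizer $\theta_*$. If $w_*=e^{\theta_*}$ is regular, then $\Psi''(\theta_*)>0$. For each $\eta>0$ there is $\gamma>0$ such that, for large $n$,*
$$\psi_n(\theta)\ge\psi_n(\theta_*)+\gamma n\qquad\text{whenever }|\theta-\theta_*|\ge\eta. \tag{10}$$

*Proof.* By Lemma 3, $\Psi$ is convex. Since $\lambda_a\ge\max\{1,w\}$, we have $\Psi(\theta)\ge\max\{\delta\theta,-(1-\delta)\theta\}$, so a minimizer exists.

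Let $\theta$ be a minimizer with $e^\theta$ regular. Then the sum of $\pi_a\sigma_a'(\theta)$ over the active ranks $a<q$ equals $1-\delta$. Suppose that no active $a\ge1$ has $\pi_a>0$. If rank $0$ is inactive, the sum is $0$. If rank $0$ is active, then all ranks are active, so $\pi_0=1$ and the sum is $1$. Both are impossible, and hence $\Psi''(\theta)>0$. A nontrivial interval of minimizers would contain such a point in its interior, so the minimizer is unique.

Finally, the convex functions $\psi_n/n$ converge to $\Psi$ uniformly on compact sets. This gives (10) at $\theta_*\pm\eta$, and convexity gives it beyond these points. ∎

In particular, for large $n$ the function $\psi_n$ has a minimizer $\theta_n$, with $\theta_n\to\theta_*$, and $\frac1n\log L_t(P)\to E(\pi,\delta)$.

**Theorem 15.** *In the setting above:*

1. $\frac1n\log M_t(P)\to E(\pi,\delta)$.
2. $\frac1n\log|D_t(X)|\to E(\pi,\delta)$ *if and only if* $s_{w_*}(X)=o(n)$.
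3. *If $\pi_a>0$ for some $a\ge2$, then $M_t(P)\ge e^{\Omega(n)}|D_t(A_{r,n})|$, where $r=n-n_0$.*

*Proof.* Part 1 follows from Theorem 13. Write $E=E(\pi,\delta)$ and $s=s_{w_*}(X)$.

2) By Lemma 12 and the inequality of arithmetic and geometric means,
$$|D_t(X)|\le e^{f(\theta_*)}\le e^{\psi_n(\theta_*)}(1+n/s)^s .$$
If $s=o(n)$, this is $e^{nE+o(n)}$, and part 1 gives the matching lower bound.

Conversely, assume $|D_t(X)|=e^{nE+o(n)}$, and let $\hat\theta=\log\hat w$ with $\hat w$ as in (6). Then $\psi_n(\hat\theta)\le f(\hat\theta)\le nE+o(n)$, so $\hat\theta\to\theta_*$ by (10). Since $|f'|\le n$, it follows that $f(\theta_*)\le nE+o(n)$. Theorem 9 gives $f(\theta_*)\ge\psi_n(\theta_*)+\kappa(s-1)$, so $s=o(n)$.

3) Since $A_{r,n}$ is a staircase string, its ball has exponent $E(\pi',\delta)$, where $\pi'=(\pi_0,1-\pi_0,0,\dots,0)$. Let $\widetilde\Psi$ be the function belonging to $\pi'$. If $w_*\ge1/2$, then $\lambda_a(w_*)>\lambda_1(w_*)$ for all $a\ge2$, so $E>\widetilde\Psi(\theta_*)$. If $w_*<1/2$, then
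$$E\ge-(1-\delta)\theta_*>(1-\delta)\log2=\widetilde\Psi(-\log2).$$
In both cases $E>E(\pi',\delta)$. ∎

Table I compares the two exponents for $q=4$ and $\pi_a=1/4$, which are the typical rank frequencies of a uniformly random quaternary string.

**Table I.** Exponents in bits per symbol, with the minimizing $w$ in parentheses.

| $\delta$ | $0.3$ | $0.5$ | $0.7$ | $0.9$ |
|---|---|---|---|---|
| Bound (1), from [1], [6] | $0.521\ (1)$ | $0.500\ (1/2)$ | $0.300\ (1/2)$ | $0.100\ (1/2)$ |
| Theorem 10 | $0.630\ (1)$ | $0.630\ (1)$ | $0.484\ (1/2)$ | $0.200\ (1/4)$ |

### B. The minimum up to a constant factor

When $w_*$ is regular, the standard method of exponential tilting removes the polynomial gap in Theorem 13.

**Theorem 16.** *Suppose that $w_*$ is regular, and let $s=s_{w_*}(X)$. There are constants $c,C>0$ such that, for all large $n$,*
$$c\,e^{cs}\le\frac{\sqrt n\,|D_t(X)|}{L_t(P)}\le C\,e^{Cs}. \tag{11}$$

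*Proof.* Write $L=L_t(P)$. All constants below are positive and independent of $n$. Choose $\eta\in(0,1]$ such that $e^\theta$ is regular and $\Psi''(\theta)>0$ throughout $I=[\theta_*-2\eta,\theta_*+2\eta]$. On $I$ we have $s_{e^\theta}(X)=s$, and $\psi_n''/n\to\Psi''$ uniformly. Also $\psi_n'(\theta_n)=0$. Put
$$z(\theta)=s+n(\theta-\theta_n)^2\ge1.$$
Taylor's formula, Theorem 9 and Lemma 12 give
$$c_1\big(z(\theta)-1\big)\le f(\theta)-\log L\le C_1z(\theta)\qquad(\theta\in I). \tag{12}$$
For a given $\theta$, let $J$ be the random variable with $\Pr(J=j)=N_{\ell+j}\,e^{j\theta-f(\theta)}$. Its distribution is log-concave by Lemma 2, and
$$|D_t(X)|=\Pr(J=0)\,e^{f(\theta)},\qquad \mathbb E\,e^{hJ}=e^{f(\theta+h)-f(\theta)} .$$

*Lower bound.* Take $\theta=\log\hat w$ as in (6), so that $0$ is a most likely value of $J$. If $|\theta-\theta_*|\ge\eta$, then (6) and (10) give $|D_t(X)|\ge Le^{\gamma n}/(n+1)$. This suffices, because $s\le n$.

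Otherwise put $z=z(\theta)$ and $h=n^{-1/2}$. Then $\theta\pm h\in I$ and $z(\theta\pm h)\le4z$. By Jensen's inequality and (12),
$$e^{h\mathbb E|J|}\le\mathbb E\,e^{hJ}+\mathbb E\,e^{-hJ}\le2e^{4C_1z},$$
so $\mathbb E|J|\le C_2z\sqrt n$. By Markov's inequality, at least half of the mass lies in $|J|\le2C_2z\sqrt n$. Hence $\Pr(J=0)\ge c_2/(z\sqrt n)$, and
$$|D_t(X)|\ge\frac{c_2\,e^{c_1(z-1)}}{z}\cdot\frac{L}{\sqrt n}.$$
Since $e^{c_1z/2}\ge c_1z/2$ and $z\ge s$, the lower bound follows.

*Upper bound.* Take $\theta=\theta_n$, and put $p=\Pr(J=0)$ and $d=\lceil e/p\rceil$. Then $dp\le4$. Some $j\in\{1,\dots,d\}$ has $\Pr(J=j)\le1/d\le p/e$. Log-concavity then gives $\Pr(J=i)\le pe^{-i/d}$ for all $i\ge d$. With $h=\eta/(2d)$, we obtain
$$\mathbb E\,e^{hJ}\le e^{1/2}+p\sum_{i\ge1}e^{-i/(2d)}\le e^{1/2}+2dp<10 .$$
On the other hand, (12) gives $\log\mathbb E\,e^{hJ}\ge c_1nh^2-C_1s$. Hence $h\le C_3\sqrt{s/n}$. Since $p\le4/d=8h/\eta$,
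$$|D_t(X)|=p\,e^{f(\theta_n)}\le C_4\sqrt{s/n}\;e^{C_1s}L,$$
which proves the upper bound. ∎

**Corollary 17.** *For every $q\ge2$ and $\varepsilon>0$ there are $c,C>0$ such that (11) holds for all $n\ge1$, all $X\in\Sigma_q^n$ and all $\varepsilon n\le t\le r(X)/4$, with $s$ the number of runs of the rank sequence of $X$. In this range, both $M_t(P)$ and $|D_t(T_P)|$ are $\Theta_{q,\varepsilon}\big(L_t(P)/\sqrt n\big)$.*

*Proof.* Otherwise, for each $j$, choose a pair $(X,t)$ violating (11) with $c=1/j$ and $C=j$. A fixed pair does so for only finitely many $j$, so $n\to\infty$. Pass to a subsequence along which $\pi$ and $\delta$ exist. Then $\varepsilon\le\delta\le(1-\pi_0)/4$.

For $a\ge1$, the number $\lambda=\lambda_a(1)$ satisfies $\lambda\ge\lambda_1(1)>3/2$ and $\sum_{i=1}^{a+1}\lambda^{-i}=1$. Hence
$$\frac1{\sigma_a'(0)}=\sum_{i=1}^{a+1}i\lambda^{-i}\ge2-\frac1\lambda>\frac43 .$$
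The right derivative of $\Psi$ at $0$ is therefore less than $\pi_0+\frac34(1-\pi_0)-(1-\delta)\le0$. So $w_*>1$. This point is regular and all ranks are active there, so Theorem 16 gives a contradiction.

The last assertion follows because $s\ge1$ always, and $s\le q+1$ for $T_P$. ∎

### C. An application to deletion-correcting codes

Let $0\le 2t\le n$, and let $\mathcal C\subseteq\Sigma_q^n$ have pairwise disjoint balls $D_t$. Kulkarni and Kiyavash [13] showed that
$$|\mathcal C|\le\sum_{Y\in\Sigma_q^{n-t}}\frac1{|D_t(Y)|}. \tag{13}$$
Indeed, $|D_t(Y)|\le|D_t(X)|$ for $Y\in D_t(X)$ by [4], so each ball contributes at least $1$ to the sum.

**Corollary 18.** *Every such code satisfies*
$$|\mathcal C|\le(n+1)^q\,\sup_{w>0}\;w^{\,n-2t}\Big(\sum_{a=0}^{q-1}\frac1{\lambda_a(w)}\Big)^{n-t}.$$

*Proof.* Decoding from a list that begins $0,\dots,q-1$ is a bijection from the words $\mu\in\{0,\dots,q-1\}^{n-t}$ to the strings $Y$. The ranks of $Y$ agree with $\mu$ except where they are $\infty$. Theorem 10 therefore gives
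$$\frac1{|D_t(Y)|}\le(n+1)\sup_w\;w^{n-2t}\prod_i\lambda_{\mu_i}^{-1}.$$
Group the words $\mu$ by their histograms, of which there are at most $(n+1)^{q-1}$. Within a group the product does not depend on $\mu$. For each $w$, the size of the group times this product is at most $(\sum_a\lambda_a^{-1})^{n-t}$, by the multinomial theorem. Now apply (13). ∎

## VI. Conclusion

We determined the smallest deletion ball with a given rank profile within a factor $(n+1)^{q+1}$ at every radius, and within a factor depending only on $q$ and $\varepsilon$ when $\varepsilon n\le t\le r/4$. The staircase string is optimal to the same accuracy. The lower bounds rest on identity (9), which also shows that changes in the rank sequence enlarge the ball.

The exact value of $M_t(P)$ remains unknown, and Example 1 shows that the minimizer can depend on $t$. When $1/w_*$ is an integer, we have found the exponent of $M_t(P)$ but not its polynomial correction.
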